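# Optimal bandwidth selection in one pass: a sharp memory threshold for Gumbel and other kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recursive kernel density estimators are designed to avoid storing the sample, yet their plug-in bandwidths are computed from the stored sample. We determine how much memory the choice of a bandwidth requires. The data are independent and univariate, and the kernel is any Lipschitz probability density with exponentially bounded tails, such as the Gumbel kernel. A selector that reads the data once and keeps $B_n$ bits can be asymptotically optimal in mean integrated squared error, for every square integrable density with a finite logarithmic moment, if and only if $B_n/\log^2 n\to\infty$. Above this threshold we also obtain a recursively computed estimator that matches the best non-recursive one. For $L^p$ risk, $1\le p<\infty$, over densities with a given bound and a given compact support, selection within a constant factor takes polylogarithmic memory when $p\le2$ and $n^{(p-2)/(p+2)+o(1)}$ bits when $p>2$.

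## 1 Introduction

A recursive kernel estimator updates the estimate of a density at a point without revisiting earlier observations (see [12, 16]). Slaoui [19] studies such estimators with the Gumbel kernel, with extreme values in mind, and proposes a plug-in bandwidth. The estimator saves storage, but the plug-in rule is defined by double and triple sums over the sample. It also presupposes a differentiable density. This raises the question of whether an optimal bandwidth can be found without keeping the data and without knowing the smoothness.

For a stored sample, Stone [20] proved that least squares cross-validation is asymptotically optimal for every bounded density. For recursive estimators, Comte and Marie [6] obtain oracle inequalities from comparisons of entire estimated curves. In regression problems, Yang and Yao [22] update several candidate bandwidths in parallel under smoothness conditions, and Quan and Lin [17] study the memory, polynomial in $n$, needed to estimate a whole smooth curve. Memory bounds are also known for testing discrete distributions [7], for sums of coin flips [4, 5] and for mean estimation [21]. To our knowledge, neither an analogue of Stone's theorem with subpolynomial memory nor a memory lower bound for bandwidth selection was available.

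Our first aim is to prove such an analogue with the exact memory threshold, which is $\log^2n$ bits. One logarithm counts the scales at which a density may have structure. The other is the cost of one counter. Our second aim is to show how the answer depends on the loss: in $L^p$ with $p>2$, a power of $n$ is needed, and we find its exponent.

The selector combines the norm sketches of [1, 14], a search for the finest significant scale in the spirit of Lepski [15], and a tournament of noisy tests as in [8, 9]. The lower bounds use the hide-and-seek idea of Shamir [18] and the method of Braverman, Garg and Woodruff [4]. A transition at $p=2$ is known for computing norms of worst-case streams, where the exponent is $1-2/p$ in the dimension [3, 13].

Section 2 defines one-pass selectors. Section 3 states the results and describes the selector. Section 4 treats the Gumbel kernel, and Section 5 concludes. The proofs are in Appendix A.

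## 2 Recursive estimators and one-pass selectors

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R$. For a kernel $K$, put $K_h(x)=h^{-1}K(-x/h)$ and $\kappa=\int K^2$. The recursive estimator with stepsizes $(\beta_t)$ and bandwidths $(h_t)$ is
$$f_t(x)=(1-\beta_t)f_{t-1}(x)+\beta_tK_{h_t}(x-X_t).\tag{1}$$
The non-recursive estimator $\widetilde f_{n,h}(x)=n^{-1}\sum_{t\le n}K_h(x-X_t)$ has mean integrated squared error
$$R_n(h)=\|K_h*f-f\|_2^2+\frac1n\Big(\frac\kappa h-\|K_h*f\|_2^2\Big).\tag{2}$$
We write $R_n^*=\inf_{h>0}R_n(h)$.

**Definition 1.** Let $(B_n)$ be a nondecreasing sequence of positive integers. A *one-pass selector with memory $(B_n)$* computes, for each $n$, states
$$M_t=\Psi_t(M_{t-1},X_t,U_t),\qquad t=1,\dots,n,$$
of at most $B_n$ bits, and returns a bandwidth $\widehat h_n$ that is a function of $M_n$. Here $M_0$ is fixed, the $U_t$ are independent random seeds, and the $\Psi_t$ are measurable maps that may depend on $n$. The selector is *recursive* if they do not, so that a single pass gives $\widehat h_1,\widehat h_2,\dots$

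Only the information carried from one observation to the next is counted. This includes any seed that is reused. The quality of a selector is measured by
$$\Delta_n(f)=\mathbb E\,R_n(\widehat h_n)/R_n^*\ \ge1 .$$
We define $\Delta_{n,p}(f)$ in the same way from the risk $R_{n,p}(h)=\mathbb E\|\widetilde f_{n,h}-f\|_p$ and its infimum $R^*_{n,p}$.

A *run* is the recursion (1) started after some time $t_0$, with $\beta_t=1/(t-t_0)$ and a constant bandwidth chosen by time $t_0$. It holds one number for each point $x$ at which the estimate is wanted. The selector never reads these numbers.

## 3 Assumptions and main results

We use the following assumptions.

**(A1)** $K$ is a Lipschitz probability density, and $K(z)\le Ce^{-c|z|}$ for some $C,c>0$.

**(A2)** $\|f\|_2<\infty$ and $\int\log(1+|x|)f(x)\,dx<\infty$.

Let $\mathcal F_L$ be the set of densities for which both quantities in (A2) are at most $L$.

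**Proposition 1 (Selection for a given sample size).** Let (A1) hold and $\varepsilon\in(0,1)$. There is a one-pass selector with $O_\varepsilon(\log^2n)$ bits of memory that uses at most $\varepsilon n$ observations and satisfies, for every $L$,
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F_L}\Delta_n(f)\le1+\varepsilon .$$

**Theorem 1 (Optimality in one pass).** Let (A1) hold, let $B_n/\log^2n\to\infty$, and let $q_n\to\infty$ be positive integers. There is a recursive selector with memory $(B_n)$ such that $\Delta_n(f)\to1$ for every $f$ satisfying (A2). Moreover, it maintains at most $q_n$ runs at time $n$ and designates one of them, $\widehat f_n$, such that for every such $f$,
$$\mathbb E\|\widehat f_n-f\|_2^2\,/\,R_n^*\to1 .$$

**Theorem 2 (Necessity of the threshold).** Let (A1) hold and suppose that $\ell=\liminf B_n/\log^2n<\infty$. For every one-pass selector with memory $(B_n)$, there is a continuous, compactly supported density $f$ with
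$$\limsup_{n\to\infty}\Delta_n(f)\ge1+\tfrac14e^{-C\ell},$$
where $C$ depends only on $K$. If $\ell=0$, then $f$ can be chosen so that $\limsup\Delta_n(f)=\infty$.

For other losses, let $\mathcal D_L$ be the set of densities that are bounded by $L$ and vanish outside $[-L,L]$.

**Theorem 3 (Memory for $L^p$ risk).** Let (A1) hold, $1\le p<\infty$ and $L\ge2$. Put $e(p)=\max\{0,(p-2)/(p+2)\}$.

1. For some $C=C(K,p,L)$, there is a one-pass selector with $O(n^{e(p)}\log^Cn)$ bits of memory such that $\sup_{\mathcal D_L}\Delta_{n,p}\le C$ for all large $n$.
2. If $p>2$ and $B_n=O(n^\gamma)$ with $0\le\gamma<e(p)$, there is $c>0$ such that every one-pass selector with memory $(B_n)$ has $\sup_{\mathcal D_L}\Delta_{n,p}\ge n^c$ for all large $n$.

**Remark 1.** The density in Theorem 1 may be unbounded, discontinuous and heavy tailed. In Theorem 2 the density does not depend on $n$, and the selector may know $n$ and use unlimited computing time.

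### 3.1 Bandwidth selection

We now describe the selector of Proposition 1. Fix an even Schwartz function $W$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put
$$b_g(h)=\|W_g*(K_h*f-f)\|_2^2,\qquad g_j=2^{-j},\qquad s_j=ng_j\,b_{g_j}(g_j).$$
Thus $s_j$ compares the squared bias visible at scale $g_j$ with the variance at that scale. Lemma 2 below shows how to measure $b_g(h)$ with a few counters.

Let $\eta=\varepsilon/8$, $j_0=\lceil\frac16\log_2n\rceil$ and $j_1=\lceil2\log_2n\rceil$. The small constants $\delta,\theta,\alpha$ and the finite set $\Lambda\subset[1,\infty)$ depend only on $K$ and $\varepsilon$, and are fixed in Section A.1.

A *trial of order $k$* is a knockout tournament among $j_0,\dots,j_1$, followed by a check. Put $\tau=\delta4^k$ and $\tau_u=\frac\tau2(1+\frac1u)$.

- In round $u=1,2,\dots$, pair the survivors, with a bye if necessary. Using the same $\lfloor\eta n4^{-k}u^{-2}\rfloor$ new observations for all pairs, test the larger index $j$ of each pair. The test should accept if $s_j\ge\tau_u$ and reject if $s_j<\tau_{u+1}$, with error probability at most $\alpha2^{-u}$. If it accepts, $j$ advances. Otherwise its opponent does.
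- Check the winner $j$ on $\lfloor\eta n4^{-k}\rfloor$ new observations. The check should accept if $s_j\ge\tau/2$ and reject if $s_j<\tau/4$, with error probability at most $n^{-4}$.

The selector has two steps.

1. For $k=0,\dots,k_1$, where $4\log n\le2^{k_1}<8\log n$, perform $2^k$ trials of order $k$, one after another. Let $\widehat\jmath$ be the largest accepted winner, or $j_0$ if there is none. Put $g=g_{\widehat\jmath}$.
2. From $\lfloor\eta n\rfloor$ new observations, compute estimates $\widehat b_\lambda$ of $b_{\theta g}(\lambda g)$ for $\lambda\in\Lambda$. Return the bandwidth $\lambda g$ that minimizes $\widehat b_\lambda+\kappa/(n\lambda g)$.

The tournament avoids a union bound over all scales, which would cost a factor $\log\log n$ in memory. The trials with $k\ge1$ make large errors rare enough to control the expected risk.

## 4 Application to the Gumbel kernel

The Gumbel kernel $K(z)=\exp(-z-e^{-z})$ satisfies (A1). It has $\kappa=1/4$, and its mean is Euler's constant $\gamma_0$. All the Gumbel, Gumbel mixture and Fréchet models considered in [19] satisfy (A2).

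Suppose in addition that $f$ is absolutely continuous with $f'\in L^2$. Then $\|K_h*f-f\|_2^2\sim\gamma_0^2h^2\|f'\|_2^2$ as $h\to0$, and minimizing (2) gives the following consequence of Theorem 1.

**Corollary 1.** For the Gumbel kernel and such a density satisfying (A2),
$$n^{2/3}\,\mathbb E\|\widehat f_n-f\|_2^2\to\tfrac34\big(\gamma_0^2\|f'\|_2^2\big)^{1/3}.$$

For comparison, the optimal schedule given in Section 2 of [19] for this loss is $\beta_t=1/t$ and $h_t=(24\gamma_0^2\|f'\|_2^2\,t)^{-1/3}$. It depends on $f$, and its constant is $3^{7/3}/16\approx0.811$ in place of $3/4$.

## 5 Conclusion

Under (A1), a bandwidth that is asymptotically optimal for every density satisfying (A2) can be selected in one pass exactly when the memory grows faster than $\log^2n$. For $L^p$ risk with $p>2$, polynomial memory is unavoidable. The results are asymptotic, and we have not optimized the constants or the computing time per observation. They concern unweighted losses, so they do not cover the density-weighted criterion also used in [19].

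## A Proofs

The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always large. We write $\varphi_G$ for the Fourier transform of $G$. Two published tools are used.

*Talagrand's inequality* (see [10, Section 3.3]). Let $\xi$ be the mean of $m$ i.i.d. centred vectors $Y_i$ in a separable Banach space. Suppose $\|Y_i\|\le U$, and put $\sigma^2=\sup_{\|u\|_*\le1}\mathbb E\langle u,Y_1\rangle^2$. With probability at least $1-Ce^{-x}$,
$$\big|\|\xi\|-\mathbb E\|\xi\|\big|\le C\sqrt{x(\sigma^2+U\,\mathbb E\|\xi\|)/m}+CxU/m.\tag{3}$$

**Lemma 1 (Norm sketches).** Let a vector in $\mathbb Z^D$, initially zero, receive at most $n^C$ coordinate increments of absolute value at most $n^C$. With probability at least $9/10$, a randomized one-pass algorithm computes its $\ell^p$ norm

1. within a factor $1\pm\rho$, using $O(\rho^{-2}\log n+\log\log D)$ bits, if $1\le p\le2$ [1, 14];
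2. within a factor $2$, using $D^{1-2/p}\log^{O(1)}(nD)$ bits, if $p>2$ [2, 13].

The median of $O(\log(1/\alpha))$ independent copies reduces the error probability to $\alpha$.

Part 1 extends to functions. Suppose $\Gamma$ has supremum and Lipschitz constant at most $n^C$, and $L^p$ norm at most $n^{-6}$ outside $[-n,n]$. Then $\Gamma(\cdot-X_t)$ is within $n^{-5}$ in $L^p$ of a step function on the grid $n^{-C'}\mathbb Z$, with values in $n^{-C'}\mathbb Z$ and polynomially many nonzero steps. If all $|X_t|\le e^{n^6}$, the number $D$ of grid intervals involved satisfies $\log\log D=O(\log n)$. Hence, for $m\le n$, the norm $\|m^{-1}\sum_{t\le m}\Gamma(\cdot-X_t)\|_p$ can be computed with relative error $\rho$ and additive error $O(n^{-5})$, using $O(\rho^{-2}\log(1/\alpha)\log n)$ bits.

### A.1 Proof of Proposition 1

It suffices to prove the bound $1+C\varepsilon$ for $\varepsilon\le1/10$. Put $\omega=|1-\varphi_K|^2$ and $d\Phi(t)=|\varphi_f(t)|^2dt/2\pi$, and define
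$$b(h)=\int\omega(ht)\,d\Phi(t),\qquad A(h)=b(h)+\frac{\kappa}{nh},\qquad A^*=\inf_hA(h).$$
Then $R_n\le A\le R_n+L^2/n$ and $b_g(h)=\int\varphi_W(gt)^2\omega(ht)\,d\Phi(t)$.

The function $\omega$ is even, continuous and positive away from $0$, and tends to $1$ at infinity. Near $0$ we have $\omega(t)\sim c|t|^{2q}$, where $q=1$ if $K$ has nonzero mean and $q=2$ otherwise. Therefore
$$\omega(t)\asymp\min(1,|t|^{2q}),\quad\text{and }u\mapsto\log\omega(e^u)\text{ is uniformly continuous.}\tag{4}$$
Since $\mathcal F_L$ is tight, $|\varphi_f|\ge1/2$ on a neighbourhood of $0$ that depends only on $L$. Thus, uniformly on $\mathcal F_L$,
$$A^*\ge cn^{-4/5},\qquad s_{j_0}\ge cn^{1/6},\qquad s_j\le4L^2/n\quad(j>j_1).\tag{5}$$

**Lemma 2 (Measuring the bias).** Let $n^{-3}\le g\le n^{-1/6}$, $g\le h\le1$, $\sqrt n\le m\le n$, $1/\log n\le\rho<1$ and $n^{-4}\le\alpha\le1/2$. From $m$ observations and $C\rho^{-2}\log(1/\alpha)\log n$ bits, one can compute $\widehat b$ such that, for $f\in\mathcal F_L$ and $n\ge n_0(L)$,
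$$\mathbb P\Big\{|\widehat b-b_g(h)|>\rho\Big(b_g(h)+\frac1{mg}\Big)\Big\}\le\alpha .$$

*Proof.* Let $\Gamma=W_g*K_h-W_g$, so that $\|\Gamma\|_r\le Cg^{1/r-1}$. Write
$$G=m^{-1}\sum_{t\le m}\Gamma(\cdot-X_t)=\Gamma*f+\xi,\qquad v=(mg)^{-1/2}.$$
Then $\mathbb E\|\xi\|_2^2=(\|\Gamma\|_2^2-b_g(h))/m\le Cv^2$. In (3) we may take $U=Cg^{-1/2}$. The inequalities of Cauchy–Schwarz and Young give $\sigma^2\le\|f\|_2\|\Gamma\|_{4/3}^2\le CLg^{-1/2}$.

The right side of (3) is therefore at most $C_L(1+x)n^{-1/24}v$. In particular, $\operatorname{Var}\|\xi\|_2\le C_Ln^{-1/12}v^2$. Bernstein's inequality gives the same deviation bound for the component of $\xi$ along $\Gamma*f$. Taking $x=5\log n$ and expanding the square, we obtain
$$\big|\|G\|_2^2-\|\Gamma\|_2^2/m-b_g(h)\big|\le n^{-1/26}\big(b_g(h)+v^2\big)$$
with probability $1-O(n^{-5})$. By Markov's inequality, $\mathbb P\{\max_t|X_t|>e^{n^6}\}\le Ln^{-5}$. It remains to sketch $\|G\|_2$ with relative error $c\rho$ and error probability $\alpha/2$, square the result, and subtract $\|\Gamma\|_2^2/m$. ∎

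**Lemma 3 (Locating the optimum).** There are $\delta\in(0,1)$, $C_\varepsilon$ and a finite set $\Lambda\subset[1,\infty)$ containing $1$, depending only on $K$ and $\varepsilon$, with the following property. Suppose $s_j\ge\delta/4$ and $s_i\le\bar s$ for all $i>j$. Then

1. $A(g_j)\le C_\varepsilon(1+\bar s)A^*$;
2. $\min_{\lambda\in\Lambda}A(\lambda g_j)\le(1+3\varepsilon)A^*$ if $\bar s\le\delta$.

*Proof.* Put $g=g_j$. Choose $T\ge2$ such that $\omega(t)\le(1+\varepsilon)\omega(t')$ whenever $|t|,|t'|\ge T$. We compare with an arbitrary bandwidth $h$.

First let $h\le g$. For $|t|\le T/h$, (4) gives
$$\omega(gt)\le C\sum_{i>j,\ g_i\ge h/(2T)}\varphi_W(g_it)^2\,\omega(g_it).$$
Indeed, use the term $i=j+1$ if $|t|\le2/g$, and otherwise the term with $1/2<g_i|t|\le1$. The $i$th term has $\Phi$-integral at most $\bar s/(ng_i)$. For $|t|>T/h$ we have $\omega(gt)\le(1+\varepsilon)\omega(ht)$. Hence $b(g)\le(1+\varepsilon)b(h)+C\bar sT/(nh)$, and
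$$A(g)\le(1+\varepsilon+C\bar sT/\kappa)A(h).$$
Choose $\delta$ so that $C\delta T/\kappa\le\varepsilon$. This settles both claims for $h\le g$.

Next let $h>g$. By (4) and the assumption on $s_j$,
$$b(g)\le Cb(h),\qquad \frac1{ng}\le\frac{4b(g)}\delta\le\frac{Cb(h)}\delta.\tag{6}$$
This completes the proof of the first claim.

For the second, let $S$ be a large integer and suppose $h\ge4^Sg$. Among the numbers $\omega(2^lgt)$, $S<l\le2S$, those with $2^lg|t|\ge T$ are at most $(1+\varepsilon)\omega(ht)$. By (4), the others have sum at most $C(\log T)\,\omega(ht)$. Averaging over $l$ and integrating, we find an $l$ with
$$b(2^lg)\le(1+\varepsilon+CS^{-1}\log T)\,b(h).$$
By (6), $\kappa/(n2^lg)\le C2^{-S}b(h)/\delta$. Thus $A(2^lg)\le(1+3\varepsilon)A(h)$ once $S$ is large enough.

Finally, take for $\Lambda$ a sufficiently fine finite subset of $[1,4^S]$ containing its powers of $2$. By the uniform continuity in (4), each $h\in[g,4^Sg]$ satisfies $A(\lambda g)\le(1+\varepsilon)A(h)$ for some $\lambda\in\Lambda$. ∎

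*Observations and memory.* The selector reads at most $\eta n\{1+\sum_k2^{-k}(1+\sum_uu^{-2})\}\le\varepsilon n$ observations.

In round $u$, Lemma 2 estimates $s_j$ within $\rho\{s_j+2\tau u^2/(\delta\eta)\}$. Since $\tau_u-\tau_{u+1}\ge\tau/(4u^2)$, the choice $\rho=c\delta\eta u^{-4}$ gives the required test by comparison with the midpoint of the two thresholds. The lemma applies because $u=O(\log\log n)$ and $4^k=O(\log^2n)$.

Round $u$ has $O(2^{-u}\log n)$ pairs, so it uses $O_\varepsilon(2^{-u}u^9\log^2n)=O_\varepsilon(\log^2n)$ bits. A check, and likewise step 2, needs a bounded number of measurements with constant $\rho$ and error probability $n^{-4}$. This also takes $O_\varepsilon(\log^2n)$ bits. Between rounds we keep only the set of survivors and the largest accepted winner.

*Step 2.* Choose $\theta\in(0,1)$ so that $|\omega(t)-1|\le\varepsilon$ for $|t|\ge1/\theta$. The number $z=\int(1-\varphi_W(\theta gt)^2)\,d\Phi$ does not depend on $\lambda$, and
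$$|b(\lambda g)-b_{\theta g}(\lambda g)-z|\le\varepsilon z\le2\varepsilon A(\lambda g).$$
With a small constant $\rho$, the error bound in Lemma 2 is at most $\varepsilon A(\lambda g)$ for every $\lambda\in\Lambda$. When these measurements succeed,
$$A(\widehat h_n)\le\frac{1+3\varepsilon}{1-3\varepsilon}\min_{\lambda\in\Lambda}A(\lambda g).\tag{7}$$

*Step 1.* By (5), the index $j_k^*=\max\{j:s_j\ge\delta4^k\}$ lies in $[j_0,j_1]$ for all $k\le k_1$. In a trial of order $k$, let $y_u$ be the survivor, before round $u$, of the bracket that contained $j_k^*$. The property
$$y_u\ge j_k^*\quad\text{and}\quad s_{y_u}\ge\tau_u$$
holds for $u=1$. It passes to $u+1$ if the single test in the match of $y_u$ is correct. Indeed, if $y_u$ is tested, it advances. If its larger opponent is tested and accepted, that opponent has $s_j\ge\tau_{u+1}$. So, with probability at least $1-\alpha$, the winner $j$ satisfies $j\ge j_k^*$ and $s_j\ge\tau/2$.

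Let $\mathcal E$ be the event that all checks and all measurements of step 2 succeed. Then $\mathbb P(\mathcal E^c)\le n^{-3}$, and $s_{\widehat\jmath}\ge\delta/4$ on $\mathcal E$. The trials are independent, so
$$\mathbb P(\mathcal E,\ \widehat\jmath<j_k^*)\le\alpha^{2^k}.$$
On $\mathcal E\cap\{\widehat\jmath\ge j_k^*\}$, Lemma 3 applies with $\bar s=\delta4^k$. In all cases $A(\widehat h_n)/A^*\le n^2$, by (5). Splitting according to the first $k$ with $\widehat\jmath\ge j_k^*$ and using (7), we get
$$\frac{\mathbb EA(\widehat h_n)}{A^*}\le\frac{(1+3\varepsilon)^2}{1-3\varepsilon}+4C_\varepsilon\sum_{k\ge1}4^k\alpha^{2^{k-1}}+n^2\big(n^{-3}+\alpha^{2^{k_1}}\big).$$
Choose $\alpha\le e^{-1}$ so that the second term is at most $\varepsilon$. The third term tends to $0$, and $A^*/R_n^*\to1$ uniformly on $\mathcal F_L$. ∎

### A.2 Proof of Theorem 1

Fix $\varepsilon\le1/10$ and put $n_i=\lceil(1+\varepsilon)^i\rceil$. For each large $i$, apply Proposition 1 for sample size $n_i$ to observations with indices in $(\varepsilon n_i,3\varepsilon n_i]$. Then start a run with the selected bandwidth. Report this bandwidth and this run at times $n\in[n_i,n_{i+1})$, and discard them afterwards.

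At any time $n$, only $O_\varepsilon(1)$ copies are active, and their selectors use $O_\varepsilon(\log^2n)$ bits in total. The reported run uses $n'\in[(1-3\varepsilon)n_i,n]$ observations that are independent of its bandwidth, so its risk is $\mathbb ER_{n'}(\widehat h_n)$. By (2),
$$R_m(h)\le R_{m'}(h)\le(m/m')R_m(h)\qquad(m'\le m).$$
Hence both ratios in the theorem lie in $[1,1+C\varepsilon]$ for large $n$, uniformly on each $\mathcal F_L$.

Now call scheme $l$ the above scheme with $\varepsilon=1/l$, for $l\ge10$. Choose deterministic times $t_9<t_{10}<\cdots$. Operate scheme $l$ during $[t_{l-1},t_{l+1})$ and report its output during $[t_l,t_{l+1})$. Before $t_{10}$, report a run with bandwidth $1$. At most two schemes operate at once. If the times increase fast enough, then:

- the budgets $B_n$ and $q_n$ are respected;
- every reported copy of scheme $l$ starts after $t_{l-1}$;
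- both ratios are at most $1+C/l$ on $\mathcal F_l$ while scheme $l$ is reported.

Each $f$ satisfying (A2) belongs to $\mathcal F_l$ for all large $l$, which proves the theorem. ∎

### A.3 Proof of Theorem 2

Call a density $f_0$ a *base* if it is Lipschitz, vanishes outside $[-1,2]$, and equals $1/2$ on a finite union of subintervals of $[0,1]$ of total length greater than $1/2$. An example is the trapezoid that equals $1/2$ on $[0,1]$ and vanishes at $-1$ and $2$.

For large $N$, at least $N/2$ of the intervals $[(i-1)/N,i/N)$ lie in this union. We call them *cells*, and $i$ always ranges over cells. For an integer $k\ge1$ and $0<a\le1/4$, put
$$\psi_{ik}(x)=\sqrt2\sin(2\pi kNx)\,\mathbb 1\{x\in\text{cell }i\},\qquad f_{ik}=f_0\,(1+a\psi_{ik}).$$

Let $C_0=2\|K\|_\infty$ and $p\ge2$, and suppose $a\sqrt N\to\infty$. For $f=f_{ik}$ and large $N$,
$$\|K_h*f-f\|_p\le ChkN\,aN^{-1/p}\ \ (h>0),\qquad \|K_h*f-f\|_p\ge\tfrac1{12}aN^{-1/p}\ \ (h>C_0/N),\tag{8}$$
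with $C$ independent of $f_0$. The first bound follows from $\|K_h*f-f\|_p\le Ch\|f'\|_p$. For the second, take the inner product with $\psi=\psi_{ik}$. We have $\|\psi\|_2^2=1/N$ and $|\langle K_h*\psi,\psi\rangle|\le\|K\|_\infty/(hN^2)\le1/(2N)$. Also $\langle K_h*f_0-f_0,\psi\rangle=O(N^{-2})$, because $f_0$ is Lipschitz and $\int\psi=0$. So $|\langle K_h*f-f,\psi\rangle|\ge a/(8N)$, and Hölder's inequality gives (8).

Let $\mathcal K_{ik}$ be the Kullback–Leibler divergence of the law of $\widehat h_n$ under $f_0$ with respect to its law under $f_{ik}$. Data processing gives
$$\mathbb P_{f_0}\{\widehat h_n>C_0/N\}\ge\tfrac12\quad\Longrightarrow\quad\mathbb P_{f_{ik}}\{\widehat h_n>C_0/N\}\ge\tfrac14e^{-2\mathcal K_{ik}}.\tag{9}$$

To bound $\mathcal K_{ik}$, condition on all seeds, so that the updates are deterministic. Cut the stream into blocks of length $w=N\nu\le n$, completing the last block with ignored observations. For one block with a fixed initial state, let $M$ be the final state and $D_{ik}$ the corresponding divergence for the law of $M$. Let $S_{ik}=\sum_t\psi_{ik}(X_t)$, the sum being over the block. By the chain rule, for any weights $\pi_{ik}\ge0$,
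$$\sum\pi_{ik}\mathcal K_{ik}\le\frac{2n}w\,\sup\sum\pi_{ik}D_{ik},\tag{10}$$
where the supremum is over blocks, initial states and seeds.

In the next two lemmas, $B=B_n$ and all expectations are under $f_0$.

**Lemma 4.** If $\nu\ge\log^2n$ and $a\nu\le1/4$, then for each $k$,
$$\sum_iD_{ik}\le CB,\qquad\sum_iD_{ik}\le3a^2\sum_i\mathbb E\big(\mathbb E[S_{ik}\mid M]\big)^2+C(a\nu)^4B+n^{-3}.$$

*Proof.* Let $\mathcal L_i=\prod_t(1+a\psi_{ik}(X_t))$ be the likelihood ratio. For $y>0$,
$$y-1-\log y\le(y-1)^2+\log^+\frac1{2y},$$
and the last term is convex. Applying this to $y=\mathbb E[\mathcal L_i\mid M]$ gives
$$D_{ik}\le\mathbb E\big(\mathbb E[\mathcal L_i-1\mid M]\big)^2+\mathbb E\log^+\frac1{2\mathcal L_i}.\tag{11}$$

The number $\nu_i$ of observations in cell $i$ is binomial with mean $\nu/2$. So the event $G_i=\{\nu_i\le\nu\}$ fails with probability at most $e^{-\nu/6}$. On $G_i$,
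$$|\mathcal L_i-1|\le\tfrac12,\qquad|\mathcal L_i-1-aS_{ik}|\le2(a\nu)^2.$$
The last term of (11) is thus at most $we^{-\nu/6}$.

Let $\mathcal C$ record the cell, if any, of each observation. Given $\mathcal C$, both $\mathcal L_i-1$ and $\mathcal L_i-1-aS_{ik}$ are centred, with second moment at most $(1+a^2)^{\nu_i}$. By Cauchy–Schwarz, their restrictions to $G_i^c$ have second moment at most $Ce^{-\nu/12}$. These terms, and the last term of (11), contribute at most $n^{-3}$ after summation over $i$.

Given $\mathcal C$, the vectors $V_i$ of observations in the different cells are independent. Their mutual informations with $M$ therefore satisfy $\sum_iI(V_i;M\mid\mathcal C)\le B$. If $Z_i$ is a function of $(\mathcal C,V_i)$ with $\mathbb E[Z_i\mid\mathcal C]=0$ and $|Z_i|\le z$, the inequalities of Jensen and Pinsker give
$$\sum_i\mathbb E\big(\mathbb E[Z_i\mid M]\big)^2\le\sum_i\mathbb E\big(\mathbb E[Z_i\mid M,\mathcal C]\big)^2\le2z^2B.$$
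Take $Z_i=(\mathcal L_i-1)\mathbb 1_{G_i}$ for the first claim and $Z_i=(\mathcal L_i-1-aS_{ik})\mathbb 1_{G_i}$ for the second. ∎

For the rest of this subsection, set
$$N=\lfloor n^{2/5}\rfloor,\qquad Q=\lfloor n^{1/100}\rfloor,\qquad\nu=Q^3.$$
The next lemma says that $B$ bits can follow only $O(B/\log n)$ sums. This phenomenon, and the idea of conditioning on states at all time scales, come from [4]. We prove the form needed here.

**Lemma 5.** If $B\le\log^3n$, then
$$\Sigma:=\sum_i\sum_{k\le Q}\mathbb E\big(\mathbb E[S_{ik}\mid M]\big)^2\le\frac{CwB}{N\log n}.$$

*Proof.* Number the times in the block $1,\dots,w$ and put $\zeta_t=(\psi_{ik}(X_t))_{i,\,k\le Q}$. These vectors are independent and centred, with $|\zeta_t|^2\le2Q$ and $\mathbb E\langle v,\zeta_t\rangle^2\le|v|^2/N$. For other integers $t$, let $X_t$ be constant and $\zeta_t=0$. Put $M_t=M_0$ for $t<0$ and $M_t=M$ for $t>w$.

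Write $S_I=\sum_{t\in I}\zeta_t$ and $\|Y\|^2=\mathbb E|Y|^2$. For $0\le l\le l_1=\lfloor\log_2Q\rfloor$, let
$$w_l=2^lNQ^2\le w,\qquad Y_l(t)=\mathbb E\big[S_{(t-w_l,t]}\mid M_{t-w_l},M_t\big].$$

Condition on the states at all times in one residue class modulo $w_l$. These states determine $M$. Each possible list of their values is a product event over the intervening intervals. So the conditional expectation of the total sum is $\sum Y_l(t)$, with $t$ in the class. The terms are orthogonal, because $\mathbb E[Y_l(t)\mid X_{\le t-w_l}]=0$. By Jensen's inequality and averaging over the classes,
$$\Sigma\le\frac1{w_l}\sum_{0<t<2w}\|Y_l(t)\|^2\qquad\text{for every }l.\tag{12}$$

Now fix $t$. Let $I_0=(t-w_0,t]$ and $I_j=(t-w_j,t-w_{j-1}]$ for $j\ge1$. Put $\iota_j=I(X_{I_j};M_t\mid X_{\le t-w_j})$. The chain rule gives $\sum_{j\le l_1}\iota_j\le B$. We claim that
$$\big\|\mathbb E[S_{I_j}\mid X_{\le t-w_j},M_t]\big\|^2\le\frac{4w_j}N\Big(\iota_j+\frac1n\Big).\tag{13}$$

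For $|v|^2\le1/(2Q)$ we have $\log\mathbb Ee^{\langle v,S_{I_j}\rangle}\le w_j|v|^2/N$. Suppose another law of $X_{I_j}$ has divergence $d\le Q/2$ with respect to the original one, and gives $S_{I_j}$ mean $\mu$. The variational inequality for the divergence yields $\langle v,\mu\rangle\le d+w_j|v|^2/N$. Taking $v$ along $\mu$ with $|v|^2=Nd/w_j$, we get $|\mu|^2\le4w_jd/N$.

Given $X_{\le t-w_j}$, this applies to the law conditioned on any value of $M_t$ of probability at least $e^{-Q/2}$. The other values contribute at most $2^Be^{-Q/2}\cdot2Qw^2\le1/n$ to the left side of (13). Averaging proves (13).

For $j\le l$, the state $M_{t-w_l}$ is a function of $X_{\le t-w_j}$. Jensen's inequality and (13) therefore give
$$\frac{\|Y_l(t)\|}{\sqrt{w_l}}\le\frac2{\sqrt N}\sum_{j\le l}2^{(j-l)/2}\Big(\iota_j+\frac1n\Big)^{1/2}.$$
By Young's convolution inequality, $\sum_l\|Y_l(t)\|^2/w_l\le CB/N$. Summing (12) over $l$ yields $(l_1+1)\Sigma\le CwB/N$. ∎

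*One sample size.* Let $n$ run along a subsequence on which $B_n/\log^2n\to\ell$. Fix $r\ge1$. For $k\le Q$, use the amplitude $a=a_k$ given by $a_k^2=rkN^2/n$. Then $a_k\sqrt N\to\infty$ and $a_Q\nu\to0$.

Let $\pi_{ik}$ be the probability weights proportional to $1/k$, so that $\pi_{ik}\le C/(Nk\log n)$. By (10) and Lemmas 4 and 5,
$$\min_{i,k}\mathcal K_{ik}\le\frac{CrB_n}{\log^2n}+Cr^2Q^{11}B_n\frac{N^2}n+o(1)=Cr\ell+o(1).\tag{14}$$

Under $f_0$, we have $R_n^*=O(n^{-2/3})$, whereas $R_n(h)\ge cn^{-3/5}$ for $h\le C_0/N$. So either $\Delta_n(f_0)\ge cn^{1/15}$ or the hypothesis of (9) holds.

Under $f_{ik}$, the first bound in (8) with $h=r^{-1/3}/(kN)$ gives $R_n^*\le Cr^{1/3}kN/n$. The second gives $R_n(h)\ge crkN/n$ for $h>C_0/N$. Combining these facts with (9) and (14), we see that when $c_1r^{2/3}\ge2$, one of the densities $f_0$, $f_{ik}$ satisfies
$$\Delta_n\ge1+\tfrac14\big(c_1r^{2/3}-1\big)e^{-Cr\ell}-o(1).\tag{15}$$
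Here $c_1$ and $C$ depend only on $K$.

*A single density.* For fixed $n$, the ratio $\Delta_n$ is lower semicontinuous for uniform convergence of densities supported in $[-1,2]$. Indeed, $R_n(h)-\kappa/(nh)$ is continuous in $f$ uniformly in $h$, the infimum $R_n^*$ is positive, and Fatou's lemma applies to the expectation.

Start with the trapezoid $f^{(0)}$. Given the base $f^{(l-1)}$, choose $n_l$ large in the subsequence and let $f^{(l)}$ be the density provided by (15). The two densities differ on at most one cell, and by at most $a_Q$. Both the cell length and $a_Q$ tend to $0$ as $n_l\to\infty$.

We can therefore choose the $n_l$ successively so that each $f^{(l)}$ is a base, the $f^{(l)}$ converge uniformly to a continuous density $f$, and, by semicontinuity, $f$ satisfies (15) along $(n_l)$. Taking $c_1r^{2/3}=2$ proves the first claim. When $\ell=0$, let $r$ increase to infinity with the stage $l$. ∎

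### A.4 Proof of Theorem 3

For $f\in\mathcal D_L$, put
$$\mathcal B(h)=\|K_h*f-f\|_p,\qquad\xi_h=\widetilde f_{n,h}-K_h*f,\qquad V(h)=(nh)^{-1/2}+n^{-2/5}.$$
Let $\mathcal H$ be the set of powers of $2$ in $[1/(2n),1]$. Constants now depend on $K,p,L$. Jensen's inequality and the triangle inequality give $R_{n,p}(h)\asymp\mathcal B(h)+\mathbb E\|\xi_h\|_p$.

*The random term.* For $1/(2n)\le h\le1$ and $r\ge1$, we have $\mathbb EK_h(x-X_1)^r\le C_rh^{1-r}e^{-c|x|}$. Rosenthal's inequality then gives $\mathbb E\|\xi_h\|_p\le C(nh)^{-1/2}$.

Apply (3) with $U=Ch^{1/p-1}$, $\sigma^2\le Ch^{-\max(0,1-2/p)}$ and $x=C\log n$, treating $h\le n^{-1/10}$ and $h>n^{-1/10}$ separately. Apply also Bernstein's inequality on a grid of polynomial size. With probability at least $1-1/n$, we obtain
$$\|\xi_h\|_p\le CV(h),\qquad\|\xi_h\|_\infty\le CV(h)\log n\qquad(h\in\mathcal H).\tag{16}$$

Conversely, for $h$ below a small constant $h_0$,
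$$\int_{-L-1}^{L+1}\mathbb E\xi_h^2\ge\frac c{nh},\qquad\mathbb E\xi_h(x)^4\le C\{(nh)^{-2}+(nh)^{-3}\}.$$
The inequality $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}$, followed by Hölder's inequality on this interval, yields
$$R_{n,p}(h)\ge c\min\{1,(nh)^{-1/2}\}\qquad(h\le h_0).\tag{17}$$

*The bias.* For $k\ge2$, the convolution powers of $K$ satisfy $\|K^{*k}\|_\infty\le\int|\varphi_K|^k\le Ck^{-1/2}$. Thus $K_h^{*k}*f\le1/(4L)$ for some $k\le C\max(1,h^{-2})$. For this $k$ we have $c\le\|K_h^{*k}*f-f\|_p\le k\mathcal B(h)$. Hence $\mathcal B(h)\ge c\min(1,h^2)$.

For $\lambda\in[1/2,1]$, the functions $(\varphi_K(t)-\varphi_K(\lambda t))/(1-\varphi_K(t))$ have a removable singularity at $0$ and are bounded in the Sobolev space $H^1(\mathbb R)$. They are therefore Fourier transforms of functions bounded in $L^1$, and so $\mathcal B(\lambda h)\le C\mathcal B(h)$. These two bounds and (17) show that
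$$cn^{-2/5}\le\min_{h\in\mathcal H}\{\mathcal B(h)+V(h)\}\le CR^*_{n,p}.\tag{18}$$

*Proof of Part 1.* We use the comparison rule of Goldenshluger and Lepski [11] with sketched norms. For $h,g\in\mathcal H$, put
$$G=K_h*\widetilde f_{n,g}-\widetilde f_{n,g},\qquad\Theta=\mathcal B(h)+V(g).$$
Since $G=K_g*(K_h*f-f)+(K_h*\xi_g-\xi_g)$, on the event (16) we have
$$\mathcal B(h)-2\mathcal B(g)-CV(g)\le\|G\|_p\le\mathcal B(h)+CV(g).\tag{19}$$
We claim that, within the stated memory, one can compute numbers $\widehat d(h,g)$ such that
$$\tfrac12\|G\|_p-\tfrac14\Theta\le\widehat d(h,g)\le2\|G\|_p+\Theta\tag{20}$$
for all $O(\log^2n)$ pairs, with probability $1-O(1/n)$. For $p\le2$ this follows from the functional form of Lemma 1.

Let $p>2$. On the event (16),
$$\|G\|_\infty\le\min\{2L,\ Cg^{-1/p}\mathcal B(h)\}+CV(g)\log n\le Cn^{1/(p+2)}\,\Theta\log n.$$
For the last step, use the second entry of the minimum if $g\ge n^{-p/(p+2)}$. Otherwise use the first entry and $V(g)\ge n^{-1/(p+2)}$.

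Put $T=\log^2n$ and $D=\lceil n^{p/(p+2)}\log^{p+3}n\rceil$. Take a regular grid of $P$ points in $[-T,T]$, where $P$ is a prime of sufficiently large polynomial size. Let $y_1,\dots,y_D$ be the grid points with indices $u+iv\bmod P$, where $u,v$ are independent and uniform. These points are uniform and pairwise independent, and $O(\log n)$ bits describe all of them.

Given a sample satisfying (16), the variable $Y=(2T/D)\sum_i|G(y_i)|^p$ has mean $\|G\|_p^p+o(\Theta^p)$. Its variance is at most $(2T/D)\|G\|_\infty^p\,\mathbb EY=o(\Theta^{2p})$. So $Y^{1/p}=\|G\|_p+o(\Theta)$ with probability at least $9/10$.

The vector $(G(y_i))_i$ is a sum of contributions of single observations. After rounding, Lemma 1 gives $Y^{1/p}$ within a factor $2$, using $D^{1-2/p}\log^{O(1)}n=n^{e(p)}\log^{O(1)}n$ bits. The median of $O(\log n)$ independent copies of this construction satisfies (20).

By (19) and (20), there is a constant $C_1$ such that
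$$\tfrac14\mathcal B(h)-\mathcal B(g)-C_1V(g)\le\widehat d(h,g)\le3\mathcal B(h)+C_1V(g).$$
Let $\widehat h_n$ minimize
$$V(h)+\max_{g\in\mathcal H}\{\widehat d(h,g)-C_1V(g)\}$$
over $\mathcal H$. At any $h\in\mathcal H$, this criterion is at most $3\mathcal B(h)+V(h)$. At $\widehat h_n$, taking $g=h$ shows that it is at least $V(\widehat h_n)+\frac14\mathcal B(\widehat h_n)-\mathcal B(h)-2C_1V(h)$. By (18), $R_{n,p}(\widehat h_n)\le CR_{n,p}^*$. The exceptional event contributes $O(1/n)$ to the expectation, because $R_{n,p}\le C$ on $\mathcal H$.

*Proof of Part 2.* Choose $\lambda$ with $(1+\gamma)/2<\lambda<p/(p+2)$. Use the construction of Section A.3 with the trapezoid as base and
$$k=1,\qquad N=\lfloor n^\lambda\rfloor,\qquad\nu=\lceil\log^2n\rceil,\qquad a=1/(4\nu).$$
All the densities involved lie in $\mathcal D_L$. By (10) with uniform weights and the first bound of Lemma 4,
$$\min_i\mathcal K_{i1}\le CnB_n/N^2\to0.$$

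Under $f_0$, we have $R^*_{n,p}\le Cn^{-1/3}$, while (17) gives $R_{n,p}(h)\ge cn^{-1/4}$ for $h\le C_0/N$. So either $\Delta_{n,p}(f_0)\ge cn^{1/12}$, or, by (9), $\widehat h_n>C_0/N$ with probability at least $1/5$ under some $f_{i1}$.

In the second case, (8) gives $\mathbb ER_{n,p}(\widehat h_n)\ge caN^{-1/p}$. On the other hand, for small $u>0$, the bandwidth $n^{-u}/N$ shows that
$$R_{n,p}^*\le Cn^{-u}aN^{-1/p}+Cn^{u/2}\sqrt{N/n}.$$
Since $\lambda<p/(p+2)$, the quantity $N^{1/p}\sqrt{N/n}$ decreases like a power of $n$. For small $u$, the ratio $\Delta_{n,p}(f_{i1})$ is therefore at least a positive power of $n$. ∎
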